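\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\FP}{\mathcal{I}_{\rm pair}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
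\DeclareMathOperator{\Tr}{Tr}

\title{On the efficiency of minimum contrast for multivariate log-Gaussian Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum contrast (MC) method fits a multivariate log-Gaussian Cox process from counts of points and pairs, and so avoids an intractable likelihood. We determine when this costs only a bounded factor in Fisher information. The answer is governed by one number $\gamma$, the largest ratio of the covariance of the point process to that of its latent Gaussian field plus white noise. For bounded latent variance, the worst-case efficiency of the best pair-based estimating function lies between constant multiples of $\gamma^{-8}$ and $\gamma^{-1}$. The constants do not depend on the window, the intensities, the number of types or the parametrization, and an explicit contrast meets the lower bound. Pairs therefore retain a fixed fraction of the information, at every intensity, in well-conditioned Mat\'ern and long-memory models. The fraction can tend to zero for squared exponential covariances, and also for the loadings of a factor shared by many types. The proof uses a closed-form expression for the Fisher information that is exact up to factors depending only on the latent variance.
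\end{abstract}

\section{Introduction}\label{sec:intro}

The log-Gaussian Cox process \citep[LGCP;][]{msw98} is a standard model for clustered point patterns with several types of events. Its likelihood is an expectation over a latent Gaussian field, and evaluating it requires long simulations \citep{dig13}. Many analyses therefore use only the intensities and the marginal and cross pair correlation functions. Examples are the minimum contrast (MC) method \citep{gs07,waa16}, composite likelihood \citep{gua06,jal15}, and Whittle estimation \citep{yg24}.

\cite{zhu22} developed the MC method for the $K$-function matrix of a multivariate process and proved that the estimator is asymptotically normal. In their LGCP simulations it was far cheaper than Bayesian inference, and sometimes more accurate. They left open a theoretical account of the relative efficiency of these methods. They also cautioned against using the method when the number of types is large.

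Existing optimality results compare moment methods with each other. \cite{gjw15} found the best first-order estimating function, and \cite{deng17} the best second-order one. In cosmology, \cite{car11,car14} showed that the correlation functions of a lognormal field miss most of the Fisher information when the variance is large. To our knowledge, it has not been established whether a moderate variance is enough to make pairs competitive with the full likelihood, or what else is required. The obstacle is that the Fisher information of an LGCP is as intractable as its likelihood.

In this article, we answer this question in three steps. First, we show that the worst-case efficiency of the best pair-based method satisfies
\begin{equation}\label{eq:intro}
(5e^{\sigma^2}\gamma)^{-8}\ \le\ \eff\ \le\ e^{K(\sigma+\sigma^2)}\gamma^{-1}.
\end{equation}
Here $\sigma^2$ is the largest latent variance, $K$ is an absolute constant, and $\gamma$ is an index computed from the intensities and pair correlations. Thus, for bounded variance, \emph{pairs lose a bounded factor if and only if $\gamma$ is bounded}. The result holds in every window and requires no stationarity or mixing. Second, we construct an MC estimator, with no power, range or weight function to select, whose efficiency obeys the lower bound. Lastly, we locate standard models on each side of the dichotomy. The bivariate model of \cite{zhu22} is on the favorable side at every intensity. In its $m$-type version, the Fisher information for a loading parameter grows at least linearly in $m$, whereas the information in pairs is $o(m)$.

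To prove (\ref{eq:intro}), we compute the Fisher information up to factors that depend only on $\sigma$. The difficult half is the lower bound, which second moments cannot supply when $\gamma$ is large. We obtain it by adding a few artificial points to the pattern, splitting the result into independent LGCPs, and showing that the added points carry little information.

The article is arranged as follows. Section \ref{sec:score} describes the model and its score. Section \ref{sec:MC} defines the efficiency and the new contrast. Section \ref{sec:main} states the main results, and Section \ref{sec:practice} applies them to specific models. Section \ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

\section{Fisher information of multivariate LGCPs}\label{sec:score}

Let $D\subset\mathbb{R}^d$ be compact with volume $|D|>0$. We regard an $m$-variate pattern as a single point process $X$ on $\Sp=D\times\{1,\dots,m\}$, and identify $X$ with its counting measure. We write $dx$ for the product of Lebesgue and counting measure.

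\begin{defin}[Multivariate LGCP]
Let $\lambda:\Sp\to(0,\infty)$ be continuous and $\mu(dx)=\lambda(x)dx$. Let $Y$ be a centered measurable Gaussian field on $\Sp$ with continuous covariance $C$, and put $\Lambda(x)=\exp\{Y(x)-C(x,x)/2\}$. Then $X$ is an LGCP with parameters $(\mu,C)$ if, given $Y$, it is a Poisson process with intensity measure $\Lambda\mu$.
\end{defin}

The first-order intensities are given by $\lambda$, and the marginal and cross pair correlations by $g(x,y)=\exp C(x,y)$. We put $G=g-1$ and $\sigma^2=\max_xC(x,x)$.

The inner products and norms of $L^2(\mu)$ and $L^2(\mu\otimes\mu)$ are written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. A kernel is identified with its integral operator on $L^2(\mu)$. For kernels, $AB$ is the composition, $A\circ B$ is the pointwise product, and $A\preceq B$ means that $B-A$ is positive semidefinite. Quotients and powers of kernels are pointwise. Let $\Hs$ be the Hilbert space of pairs $t=(h,\Delta)$, with $h\in L^2(\mu)$ and $\Delta\in L^2(\mu\otimes\mu)$ symmetric, under the inner product
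\[
[(f,A),(h,\Delta)]=\ip{f}{h}+\tfrac12\ip{A}{\Delta}.
\]

Let $M=X-\Lambda\mu$, and define the compensated integrals
\[
J_1(a)=\int a\,dM,\qquad J_2(A)=\iint_{x\ne y}A(x,y)M(dx)M(dy).
\]
Given $Y$, these are centered and uncorrelated, with variances
\begin{equation}\label{eq:iso}
\int a^2\Lambda\,d\mu\quad\text{and}\quad 2\iint A(x,y)^2\Lambda(x)\Lambda(y)\mu(dx)\mu(dy)
\end{equation}
for symmetric $A$ \citep[Chapter 12]{lp17}. For $t=(h,\Delta)\in\Hs$, put
\[
R(t)=J_1(h)+\tfrac12J_2(\Delta),\qquad S(t)=\Ex[R(t)\mid X],\qquad \FI(t)=\Ex S(t)^2 .
\]

\begin{lemma}\label{lem:score}
Suppose that $\theta\mapsto(\log\lambda_\theta,C_\theta)$, $\theta$ real, is differentiable at $\theta_0$ in the supremum norm, with derivative $t=(h,\Delta)$. Then the derivative of the log-likelihood of $X$ at $\theta_0$ is $S(t)$.
\end{lemma}
\pf See Appendix \ref{app:score}. \epf

We call $t$ the tangent of the model, so that $\FI(t)$ is its Fisher information. If $\theta\in\mathbb{R}^p$ and the partial derivatives are $t_1,\dots,t_p$, the information matrix is that of the quadratic form $u\mapsto\FI(\sum_ju_jt_j)$. Hence an inequality between quadratic forms on $\Hs$ is a matrix inequality in every parametric model. By (\ref{eq:iso}),
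\begin{equation}\label{eq:jensen}
\FI(t)\le\Ex R(t)^2=\|h\|^2+\tfrac12\ip{g}{\Delta^2},
\end{equation}
so $\FI$ is continuous on $\Hs$.

\section{Minimum contrast based on pairs}\label{sec:MC}

\subsection{Pair statistics and their efficiency}

A \emph{pair statistic} is a variable $\sum_{x\in X}a(x)+\sum^{\ne}_{x,y\in X}b(x,y)$ minus its mean, where $(a,b)\in\Hs$. The moment methods cited in Section \ref{sec:intro} are, to first order, linear in such statistics. For the estimator of \cite{zhu22}, the control parameters only affect the choice of $b$. Every pair statistic can be written as
\begin{equation}\label{eq:T}
T(f,A)=\int f\,d(X-\mu)+\frac12\Big\{\sum_{x,y\in X}^{\ne}\frac{A(x,y)}{g(x,y)}-2\sum_{x\in X}\int A(x,y)\mu(dy)+\iint A\,d\mu\,d\mu\Big\}
\end{equation}
for some $(f,A)\in\Hs$. Its sensitivity, the derivative of its mean along a model with tangent $t$, is $[(f,A),t]$ by Campbell's formula. Lemma \ref{lem:var} shows that this equals $\cov\{T(f,A),S(t)\}$.

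\begin{defin}[Efficiency of pairs]
The information in pairs and its worst-case efficiency are
\[
\FP(t)=\sup_{(f,A)\ne0}\frac{[(f,A),t]^2}{\var T(f,A)},\qquad
\eff=\inf_{t\in\Hs\setminus\{0\}}\frac{\FP(t)}{\FI(t)}\le1 .
\]
\end{defin}

Thus $\FP$ is the Godambe information of the best second-order estimating function. If the operator $C$ is injective, the infimum may be restricted to tangents of actual two-sided models. Indeed, $C+\theta\Delta$ is a covariance for small $|\theta|$ when $\Delta$ is built from finitely many eigenfunctions of $C$. Such $\Delta$ are dense, and both quadratic forms are continuous.

\subsection{A whitened discrepancy measure and its minimizer}

Let $\Gamma=\Id+C$, the covariance operator of $Y$ plus white noise on $L^2(\mu)$. For $t=(h,\Delta)$, define
\[
t^\flat=(\Gamma^{-1}h,\ \Gamma^{-1}\Delta\Gamma^{-1}),\qquad W(t)=[t^\flat,t]=W_1(h)+W_2(\Delta),
\]
where $W_1(h)=\ip{h}{\Gamma^{-1}h}$ and $W_2(\Delta)=\frac12\Tr(\Gamma^{-1}\Delta\Gamma^{-1}\Delta)$. Our discrepancy measure is
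\[
U(t)=W(t)-2T(t^\flat),
\]
with every ingredient computed at a pilot value $\widetilde\theta$. If the true $(\log\lambda,\log g)$ differs from its pilot value by $t_0$, then the mean of $U(t)$ is $W(t-t_0)-W(t_0)$ to first order in $t_0$. So $U$ is a contrast for the log-intensities and the log-pair correlation matrix. Minimizing $U(\sum_j(\theta_j-\widetilde\theta_j)t_j)$ over $\theta\in\mathbb{R}^p$ gives
\begin{equation}\label{eq:est}
\widehat\theta=\widetilde\theta+B(\widetilde\theta)^{-1}\Psi(\widetilde\theta),\qquad
B_{jk}=[t_j^\flat,t_k],\qquad\Psi_j=T(t_j^\flat).
\end{equation}

Computing $\widehat\theta$ requires only linear equations in $\Gamma$, of the kind solved in \cite{gjw15}. The statistic $\Psi$ resembles a Whittle score. It differs by whitening with $\log g$ in place of $g-1$, and by the divisor $g$ in (\ref{eq:T}).

\section{Efficiency of the minimum contrast estimator}\label{sec:main}

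\subsection{Finite-sample results}

Since $\var\int a\,dX=\ip{a}{(\Id+G)a}$, the following index compares the covariance of $X$ with $\Gamma$:
\begin{equation}\label{eq:gamma}
\gamma=\sup_{a\ne0}\frac{\ip{a}{(\Id+G)a}}{\ip{a}{(\Id+C)a}}\ \ge1,\qquad\zeta=\gamma e^{\sigma^2}-1 .
\end{equation}
For a stationary univariate model with integrable covariance, $\gamma$ is at most the supremum over frequencies of $(1+\lambda\widehat G)/(1+\lambda\widehat C)$, where hats denote Fourier transforms. Our first theorem is the main result.

\begin{theorem}\label{thm:eff}
There is an absolute constant $K$ such that every multivariate LGCP satisfies the following.
\begin{itemize}
\item[(i)] For all $t\in\Hs\setminus\{0\}$,
\[
\frac{[t^\flat,t]^2}{\var T(t^\flat)}\ \ge\ (1+2\sqrt\zeta)^{-16}\,\FI(t).
\]
\item[(ii)] $(1+2\sqrt\zeta)^{-16}\le\eff\le e^{K(\sigma+\sigma^2)}\gamma^{-1}$.
\end{itemize}
In particular, over any class of LGCPs with bounded $\sigma$, the efficiency is bounded away from zero if and only if $\gamma$ is bounded.
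\end{theorem}
\pf See Appendix \ref{app:eff}. \epf

Since $(1+2\sqrt\zeta)^2\le5(1+\zeta)$, part (ii) implies (\ref{eq:intro}). It also shows that, as $\sigma\to0$, we have $\eff\to1$ if and only if $\gamma\to1$.

The next theorem provides the estimate of $\FI$ on which both parts rest. With $A=\Gamma^{-1}\Delta\Gamma^{-1}$, let
\[
v_\Delta(x)=\int A(x,y)C(x,y)\mu(dy)+\tfrac12(CAC)(x,x),\qquad
W^*(t)=W_1(h-v_\Delta)+W_2(\Delta).
\]

\begin{theorem}\label{thm:fisher}
Let $K_0=\max\{(1+\sigma)^2,e^{\sigma^2}\}$. There is an absolute constant $K$ such that, for every multivariate LGCP and every $t\in\Hs$,
\[
e^{-K(\sigma+\sigma^2)}\,W^*(t)\ \le\ \FI(t)\ \le\ K_0\,W^*(t).
\]
\end{theorem}
\pf See Appendix \ref{app:fisher}. \epf

\begin{remark}
$W^*$ is the Fisher information of a Gaussian observation with covariance $\Gamma$, when its mean moves in the direction $h-v_\Delta$ and its covariance in the direction $\Delta$. The function $v_\Delta$ is half the derivative of $(C\Gamma^{-1}C)(x,x)$. It corresponds to the term $-C(x,x)/2$ in $\log\Lambda$, restricted to the part of $Y$ that the data can resolve.
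\end{remark}

\subsection{Asymptotic results}

The bounds above concern estimating functions evaluated at the true parameter. We now show that the feasible estimator (\ref{eq:est}) inherits them on windows $D_n$ with $|D_n|\to\infty$. A subscript $n$ refers to $D_n$.

\begin{assumption}\label{ass}
The model $(\lambda_\theta,C_\theta)$ is defined on $\mathbb{R}^d\times\{1,\dots,m\}$ for $\theta$ near $\theta_0\in\mathbb{R}^p$.
\begin{itemize}
\item[(i)] The $\theta$-derivatives of orders $0,1,2$ of $\log\lambda_\theta$ and $C_\theta$ are jointly continuous in all arguments. Those of $\log\lambda_\theta$ are uniformly bounded. Those of $C_\theta((s,i),(s',j))$ are bounded in absolute value by $\chi(s-s')$, where $\chi$ is bounded and integrable.
\item[(ii)] The smallest eigenvalue of $B_n(\theta_0)/|D_n|$ is bounded away from zero.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:onestep}
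Suppose that Assumption \ref{ass} holds. Let $\widetilde\theta_n=\theta_0+O_p(|D_n|^{-1/2})$ be rounded to the grid $|D_n|^{-1/2}\mathbb{Z}^p$. Then
\[
\widehat\theta_n-\theta_0=B_n(\theta_0)^{-1}\Psi_n(\theta_0)+O_p(|D_n|^{-1}).
\]
The leading term is centered. Its covariance matrix $\Sigma_n$ and the Fisher information matrix $\FI_n$ satisfy
\[
\FI_n^{-1}\preceq\Sigma_n\preceq(1+2\sqrt{\zeta_n})^{16}\,\FI_n^{-1}.
\]
\end{theorem}
\pf See Appendix \ref{app:onestep}. \epf

Under the conditions of their Theorem 4.2, the estimator of \cite{zhu22} can serve as the pilot.

\section{Practical considerations}\label{sec:practice}

\subsection{Models for which pairs suffice}

\begin{proposition}\label{prop:good}
\begin{itemize}
\item[(i)] Let $Y$ be stationary, with a spectral density matrix $F$ such that $\varphi(\omega)\Id_m\preceq F(\omega)\preceq\ell\varphi(\omega)\Id_m$. Suppose that $\varphi$ is a nonincreasing function of $|\omega|$ and that $\varphi(\omega/2)\le L\varphi(\omega)$. Then $\gamma\le\exp(2L\ell^2\sigma^2)$ for all $D$, $\lambda$ and $m$.
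\item[(ii)] For every LGCP, $\gamma\le1+e^{\sigma^2}\|C\|_{\rm op}$. Moreover, $\eff\to1$ if $\|C\|_{\rm op}\to0$ and $\sigma$ stays bounded.
\end{itemize}
\end{proposition}
\pf See Appendix \ref{app:examples}. \epf

Part (i) covers the Mat\'ern covariance of smoothness $\nu$, for which $L=2^{2\nu+d}$ at every range. It also covers long-memory spectra such as $|\omega|^{-\alpha}(1+|\omega|^2)^{-d}$, $0<\alpha<d$. It applies to the bivariate model simulated by \cite{zhu22}, whose latent fields are $Z_1+Z_3$ and $Z_2\pm Z_3$ with independent $Z_j$ of exponential covariance. There $\ell$ depends only on $d$ and on the ratios of the variances and of the ranges. In these models, the efficiency has a positive lower bound that is free of the window and the intensities. For fixed $L$ and $\ell$, this bound tends to one as $\sigma\to0$.

The operator norm in part (ii) is at most $\sup_x\int|C(x,y)|\lambda(y)dy$. Hence pairs are nearly fully efficient, at any fixed variance, when few points fall within a correlation range.

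\subsection{Models for which pairs do not suffice}

\begin{proposition}\label{prop:bad}
Fix a window $D$ with nonempty interior.
\begin{itemize}
\item[(i)] Let $m=1$ and $C(s,s')=\sigma^2\exp(-|s-s'|^2/\phi^2)$, with $\sigma,\phi>0$ fixed. If the constant intensity $\lambda$ tends to infinity, then $\gamma\to\infty$ and $\eff\to0$.
\item[(ii)] Let $m$ be even and $\lambda\equiv1$. Put $a_i=1$ for $i\le m/2$ and $a_i=-1$ otherwise, and let
\[
Y(s,i)=Z_i(s)+(a_i+\theta)Z_0(s),
\]
where $Z_0,\dots,Z_m$ are independent with a fixed exponential covariance $\rho$. Let $t$ be the tangent at $\theta=0$. Then $\liminf_{m\to\infty}\FI(t)/m>0$, whereas $\FP(t)/m\to0$.
\end{itemize}
\end{proposition}
\pf See Appendix \ref{app:examples}. \epf

Both failures occur at arbitrarily small variance, so they differ from the large-variance loss found by \cite{car11}. The model in (ii) is a one-factor instance of the highly multivariate LGCPs of \cite{waa16} and \cite{cho20}. In it, no choice of weights on pairs attains the order of the Fisher information.

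\subsection{A computable bound for a given model}

The constants in Theorem \ref{thm:eff} are conservative, because they must hold for all models at once. For a particular model, (\ref{eq:jensen}) and (\ref{eq:V2}) below give explicit upper bounds $\overline\FI$ on the information matrix. Let $\Sigma$ be the sandwich covariance matrix of any estimating function, which can be estimated by simulation as in \citet[Section 5.1]{zhu22}. Its efficiency in every direction is then at least the smallest eigenvalue of $(\overline\FI\,\Sigma)^{-1}$. This check requires no evaluation of the likelihood.

\section{Concluding remarks and discussions}\label{sec:conclusion}

We have shown that, for bounded latent variance, pair-based inference for a multivariate LGCP is uniformly within a constant of the information bound exactly when the index $\gamma$ is bounded. The index measures how much covariance is created when the latent field is exponentiated. It becomes large when exponentiation creates variation in directions where the latent field has little. These directions are high frequencies for very smooth fields, and contrasts between types for factor models.

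Some questions remain. We do not know the best exponents in (\ref{eq:intro}). Our benchmark is the Cram\'er--Rao bound, and we make no claim about the distribution of the maximum likelihood estimator. Theorems \ref{thm:eff} and \ref{thm:fisher} apply under long memory and for growing $\lambda$ or $m$, but Theorem \ref{thm:onestep} does not, and a feasible estimator in those regimes needs a separate analysis. Finally, the proofs use the log-concavity of the conditional law of $Y$ given $X$, so they do not extend directly to product-shot-noise models.

\appendix

\section{Technical tools and proof of Lemma \ref{lem:score}}\label{app:score}

\subsection{Standard facts}

Let $e=(e_1,e_2,\dots)$ be an orthonormal basis of the reproducing kernel Hilbert space of $C$. The $e_k$ are continuous, and $C(x,y)=e(x)\cdot e(y)$ with uniform convergence by Dini's theorem. We may take $Y=e\cdot\xi$, where the $\xi_k$ are independent standard normal variables. We use the following facts; see \cite{jan97} for the first two.

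\begin{itemize}
\item[(F1)] For $z\in\ell^2$, weighting by $\mathcal{E}(z)=\exp(z\cdot\xi-|z|^2/2)$ shifts $Y$ by $z\cdot e$. In particular, weighting by $\Lambda(x)$ shifts $Y$ by $C(x,\cdot)$ and multiplies $\Lambda$ by $g(x,\cdot)$. This is the Palm shift of \cite{cmw17}.

\item[(F2)] We have $\mathcal{E}(z)=\sum_n\He_n(z^{\otimes n})/n!$. The Wiener chaos maps $\He_n$ are linear, have mutually orthogonal ranges, and depend only on the symmetrization of their argument. Also $\Ex\,\He_n(F)^2\le n!\,|F|^2$, with equality for symmetric $F$. Consequently $\psi(z)=\Ex[T\mathcal{E}(z)]$ satisfies $|\nabla^n\psi(0)|^2\le n!\,\Ex T^2$ for every square integrable $T$. Here $|\cdot|$ is the Hilbert--Schmidt norm.

\item[(F3)] Let a probability density on $\mathbb{R}^N$ be proportional to $e^{-\Phi}$, where $\Phi$ is $C^2$ with positive definite Hessian $H$. Then $\var F\le\Ex[\nabla F^\top H^{-1}\nabla F]$ for all square integrable $C^1$ functions $F$ \citep[Theorem 4.1]{bl76}.

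\item[(F4)] For symmetric $A$, the quantity $\Tr(APAP')$ is nondecreasing in each of $P,P'\succeq0$. If $P=\sum_kp_k\otimes p_k$ is a continuous covariance, the map $B\mapsto\sum_kp_kBp_k$ preserves $\preceq$, where the $p_k$ act by multiplication. It sends a kernel $B$ to $P\circ B$, and $\Id$ to multiplication by $P(x,x)$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:score}}

Let $\pi=\sum_ndx_1\cdots dx_n/n!$ on finite configurations $\mathbf{x}$. The $\pi$-density of $X$ is
\[
p(\mathbf{x})=\Ex L(\mathbf{x}),\qquad L(\mathbf{x})=e^{-\int\Lambda d\mu}\prod_{x\in\mathbf{x}}\lambda(x)\Lambda(x).
\]
If $\mathbf{x}$ has $n$ points, then $0<p(\mathbf{x})\le(\max\lambda)^ne^{n^2\sigma^2/2}$. For continuous $t$, let $\dot p(\mathbf{x};t)=\Ex[L(\mathbf{x})R(t)]$, with $R(t)$ evaluated at $X=\mathbf{x}$. Expanding $R(t)$ gives
\begin{align}
\dot p(\mathbf{x};t)={}&p(\mathbf{x})\Big\{\sum_{x\in\mathbf{x}}h(x)+\frac12\sum_{x,y\in\mathbf{x}}^{\ne}\Delta(x,y)\Big\}
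-\int p(\mathbf{x}\cup\{y\})\Big\{h(y)+\sum_{x\in\mathbf{x}}\Delta(x,y)\Big\}dy\nonumber\\
&+\frac12\iint p(\mathbf{x}\cup\{y,y'\})\Delta(y,y')\,dy\,dy'.\label{eq:pdot}
\end{align}

Join two parameter pairs by the segment $(\log\lambda_r,C_r)$, $0\le r\le1$, and let $t=(h,\Delta)$ be their difference. We claim that
\begin{equation}\label{eq:interp}
p_1(\mathbf{x})-p_0(\mathbf{x})=\int_0^1\dot p_r(\mathbf{x};t)\,dr .
\end{equation}
Suppose first that $C_0$ and $C_1$ have finite rank. Regard $L$ as a function of the field $\log(\lambda\Lambda)$. Its derivative in a direction $a$ is $LJ_1(a)$. Its second derivative in directions $a,b$ is
\[
L\Big\{J_1(a)J_1(b)-\int ab\Lambda\,d\mu\Big\}=L\{J_2(a\otimes b)+J_1(ab)\}.
\]
Put $\delta(x)=\Delta(x,x)$. Along the segment, the mean of the field has derivative $h-\delta/2$, and its covariance has derivative $\Delta$. Realize the centered field as $\sqrt{1-r}\,Y_0+\sqrt r\,Y_1$, with $Y_0,Y_1$ independent. Gaussian integration by parts yields
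\[
\frac{d}{dr}p_r=\Ex\big[L\{J_1(h-\delta/2)+\tfrac12J_2(\Delta)+\tfrac12J_1(\delta)\}\big]=\dot p_r .
\]
This is justified because all integrands grow at most exponentially in finitely many Gaussian coordinates.

In general, truncate the expansions of $Y_0$ and $Y_1$. The truncated $\Lambda(x)$ converge in every $L^q(\mathbb{P})$, uniformly in $x$. So the densities converge pointwise, and (\ref{eq:interp}) follows from (\ref{eq:pdot}) by dominated convergence.

By (\ref{eq:pdot}) and (\ref{eq:interp}), $p(\mathbf{x})$ is locally Lipschitz in $(\log\lambda,C)$, uniformly over configurations with $n$ points. Using (\ref{eq:pdot}) again, we get $p_1-p_0=\dot p_0(\cdot\,;t)+O(\|t\|_\infty^2)$ at each $\mathbf{x}$. The score is therefore $\dot p/p$, which equals $S(t)$ by Bayes' formula. \epf

\subsection{Reduction to finite rank}

\begin{lemma}\label{lem:rank}
It suffices to prove Theorem \ref{thm:fisher} for covariances of finite rank.
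\end{lemma}
\pf Both $\FI$ and $W^*$ are continuous on $\Hs$, so we may assume that $t$ is continuous. Let a subscript $N$ denote truncation to $e_1,\dots,e_N$. Then $\sigma_N\le\sigma$, and $W^*_N(t)\to W^*(t)$ because $C_N\to C$ uniformly. Next, $\FI_N(t)=\int\dot p_N^2/p_N\,d\pi$, and the integrand converges pointwise to $\dot p^2/p$. By the Cauchy--Schwarz inequality, it is dominated by $\Ex[L_NR_N(t)^2]$. This function converges pointwise to $\Ex[LR(t)^2]$, and the integrals converge too, by the equality in (\ref{eq:jensen}). The generalized dominated convergence theorem gives $\FI_N(t)\to\FI(t)$. \epf

\section{Proof of Theorem \ref{thm:fisher}}\label{app:fisher}

By Lemma \ref{lem:rank}, we take $\xi\in\mathbb{R}^N$. We assume $\sigma>0$, since otherwise $\FI=W^*$. Fix $t=(h,\Delta)$ and write
\[
v=v_\Delta,\quad A=\Gamma^{-1}\Delta\Gamma^{-1},\quad f=\Gamma^{-1}(h-v),\quad
P=\ip{f}{Y}+\tfrac12\{\ip{Y}{AY}-\Tr(AC)\}.
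\]
Then
\begin{equation}\label{eq:Wexp}
W^*(t)=\ip{f}{Cf}+\tfrac12\Tr(ACAC)+\|f\|^2+\Tr(ACA)+\tfrac12\|A\|^2 .
\end{equation}

\subsection{The upper bound}

We replace $R(t)$ by another variable with the same conditional mean, sharing the score between the Gaussian and the Poisson randomness. The same idea underlies the proof of Stam's inequality by \cite{bla65}.

For later use, let $u\ge0$ be a continuous function and let $X^+$, given $\xi$, be Poisson with intensity $(1+u)\Lambda\mu$. Define $M^+$, $J_1^+$, $J_2^+$ and $R^+$ from $X^+$ and this intensity. The conditional density of $\xi$ given $X^+$ is proportional to $e^{-\Phi}$, where
\begin{equation}\label{eq:post}
\nabla\Phi=\xi-\int e\,dM^+,\qquad\nabla^2\Phi=\Id_N+\int ee^\top(1+u)\Lambda\,d\mu .
\end{equation}
When $u=0$, we drop the superscript and write $H$ for the Hessian.

\begin{lemma}\label{lem:transfer}
Let $V^+=P+J_1^+(f+AY)+\frac12J_2^+(A)$. Then $\Ex[R^+(t)\mid X^+]=\Ex[V^+\mid X^+]$.
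\end{lemma}
\pf Both sides are linear in $(f,A)$ and continuous from $\Hs$ to $L^2(\mathbb{P})$. So we may take $A=a\otimes a$, with $a$ and $f$ bounded. Write $\equiv$ for equality of conditional means given $X^+$. Put $w=\int ae\,d\mu$ and $c=Ca=w\cdot e$. By (\ref{eq:post}), $w\cdot\nabla\Phi=\ip{a}{Y}-J_1^+(c)$. For smooth $F$ which, with its gradient, grows at most exponentially in $\xi$, integration by parts gives
\begin{equation}\label{eq:ibp}
FJ_1^+(c)\equiv F\ip{a}{Y}-w\cdot\nabla F .
\end{equation}
Take $F=J_1^+(b)$, for which $w\cdot\nabla F=-\int bc(1+u)\Lambda\,d\mu$. This yields
\[
J_2^+(c\otimes b)=J_1^+(c)J_1^+(b)-\int bc\,dX^+\equiv\ip{a}{Y}J_1^+(b)-J_1^+(bc).
\]
Taking $F=\ip{a}{Y}$ yields $\ip{a}{Y}J_1^+(c)\equiv\ip{a}{Y}^2-\ip{a}{Ca}$. Now $\Delta=(a+c)\otimes(a+c)$ and $2v=(2a+c)c$. With $b=2a+c$, we obtain
\[
J_2^+(\Delta)=J_2^+(A)+J_2^+(c\otimes b)\equiv J_2^+(A)+2J_1^+(AY)+\ip{Y}{AY}-\Tr(AC)-2J_1^+(v).
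\]
Finally, (\ref{eq:ibp}) with $F=1$ and $f$ in place of $a$ gives $J_1^+(h-v)=J_1^+(f+Cf)\equiv J_1^+(f)+\ip{f}{Y}$. Combining the last two relations proves the lemma. \epf

Take $u=0$, so that $S(t)=\Ex[V\mid X]$. Let $q(x)=\int A(x,y)C(x,y)\mu(dy)$. By (F1),
\[
\Ex[\Lambda(x)\{f(x)+(AY)(x)\}^2]=\{f(x)+q(x)\}^2+\var(AY)(x).
\]
Together with (\ref{eq:iso}), this gives
\begin{equation}\label{eq:V2}
\FI(t)\le\Ex V^2=\ip{f}{Cf}+\tfrac12\Tr(ACAC)+\|f+q\|^2+\Tr(ACA)+\tfrac12\ip{g}{A^2}.
\end{equation}
Since $q(x)=\cov\{(AY)(x),Y(x)\}$, we have
\begin{equation}\label{eq:q}
\|q\|^2\le\sigma^2\Tr(ACA).
\end{equation}
Hence $\|f+q\|^2+\Tr(ACA)\le(1+\sigma)^2\{\|f\|^2+\Tr(ACA)\}$. Also $g\le e^{\sigma^2}$. Comparison with (\ref{eq:Wexp}) proves
\begin{equation}\label{eq:upper}
\FI(t)\le\Ex V^2\le K_0W^*(t).
\end{equation}

\subsection{Three lemmas for the lower bound}

The first lemma treats perturbations of the intensity.

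\begin{lemma}\label{lem:first}
$\FI(h,0)\ge\ip{h}{(e^{\sigma^2}\Id+C)^{-1}h}\ge e^{-\sigma^2}W_1(h)$.
\end{lemma}
\pf Given $X$, the gradient of $J_1(h)$ in $\xi$ is $-b$, where $b=\int he\Lambda\,d\mu$. By (F3),
\[
\FI(h,0)=\Ex J_1(h)^2-\Ex\var\{J_1(h)\mid X\}\ge\Ex\Big[\int h^2\Lambda\,d\mu-b^\top H^{-1}b\Big].
\]
The expression in brackets is the minimum over $z\in\mathbb{R}^N$ of $|z|^2+\int(h-z\cdot e)^2\Lambda\,d\mu$. For any $a\in L^2(\mu)$,
\[
|z|^2\ge2\ip{a}{z\cdot e}-\ip{a}{Ca},\qquad
\int(h-z\cdot e)^2\Lambda\,d\mu\ge2\ip{a}{h-z\cdot e}-\int a^2\Lambda^{-1}d\mu .
\]
Adding these and using $\Ex\Lambda(x)^{-1}\le e^{\sigma^2}$, we get $\FI(h,0)\ge2\ip{a}{h}-\ip{a}{(e^{\sigma^2}\Id+C)a}$. Maximizing over $a$ finishes the proof. \epf

The second lemma bounds the information in additional points. Let $Z$ be a random vector independent of $(\xi,X)$. Let $u\ge0$ be a continuous function on $\Sp$ determined by $Z$, with $\Ex\max u^2<\infty$, and put
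\[
\delta_1=\sup_x\Ex u(x),\qquad\delta_2=\sup_x\Ex u(x)^2 .
\]
Given $(\xi,X,Z)$, let $X'$ be Poisson with intensity $u\Lambda\mu$. Denote its compensated measure and integrals by $M'$, $J_1'$ and $J_2'$. Let $X^+=X+X'$, and let $\Gs$ be the $\sigma$-field generated by $(X,Z,X')$. The proof controls a maximal correlation by a Poincar\'e-type inequality; see \cite{ko24} for this principle in Gaussian channels.

\begin{lemma}\label{lem:extra}
$\Ex\{\Ex[R^+(t)\mid\Gs]^2\}\le\FI(t)+(6\delta_1+2\delta_2)K_0W^*(t)$.
\end{lemma}
\pf The conditional law of $\xi$ given $\Gs$ is the one described by (\ref{eq:post}). Lemma \ref{lem:transfer}, applied given $Z$, therefore shows that
\begin{equation}\label{eq:three}
\Ex[R^+(t)\mid\Gs]=S(t)+\Ex[F\mid\Gs]+\Ex[V^+-V\mid\Gs],\qquad F=V-S(t).
\end{equation}
We have
\[
V^+-V=J_1'(f+AY)+\iint A\,dM\,dM'+\tfrac12J_2'(A).
\]
These three terms are orthogonal, and each is centered given $(\xi,X,Z)$. By (\ref{eq:iso}) and the independence of $Z$ and $\xi$,
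\[
\Ex(V^+-V)^2\le\delta_1\Ex\int(f+AY)^2\Lambda\,d\mu+(\delta_1+\tfrac12\delta_2)\ip{g}{A^2}\le(2\delta_1+\delta_2)\Ex V^2 .
\]

Next, let $O$ be bounded and $\Gs$-measurable, and put $\psi=\Ex[O\mid\xi,X]$. Differentiating the Poisson likelihood of $X'$ shows that $\psi$ is $C^1$ in $\xi$, with $z\cdot\nabla\psi=\Ex[O\,J_1'(z\cdot e)\mid\xi,X]$. The exchange with the expectation over $Z$ is allowed because $\Ex\max u<\infty$. By the Cauchy--Schwarz inequality,
\[
(z\cdot\nabla\psi)^2\le\Ex[O^2\mid\xi,X]\int(z\cdot e)^2(\Ex u)\Lambda\,d\mu\le\delta_1\Ex[O^2\mid\xi,X]\,z^\top Hz .
\]
Choose $z=H^{-1}\nabla\psi$ and apply (F3) to the law of $\xi$ given $X$. This gives $\Ex\var(\psi\mid X)\le\delta_1\Ex O^2$. Since $F$ is a function of $(\xi,X)$ with $\Ex[F\mid X]=0$,
\[
\Ex[FO]=\Ex[F\{\psi-\Ex(\psi\mid X)\}]\le(\delta_1\,\Ex F^2\,\Ex O^2)^{1/2}.
\]
As $O$ was arbitrary, $\Ex\{\Ex[F\mid\Gs]^2\}\le\delta_1\Ex F^2\le\delta_1\Ex V^2$.

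The last two terms of (\ref{eq:three}) are centered given $X$, and so are orthogonal to $S(t)$. Their sum has second moment at most $(6\delta_1+2\delta_2)\Ex V^2$. Now use (\ref{eq:upper}). \epf

The third lemma splits $X^+$ into independent LGCPs. Adding and subtracting noise to obtain independent Gaussian vectors is a device from selective inference \citep{ry23,lei25}. Here it is applied to the unobserved field $Y$ through random thinning. The additional points $X'$ keep the thinning probabilities at most one.

Let $k\ge2$ and $0<\varepsilon\le1$. Let $Y^{(1)},\dots,Y^{(k)}$ be independent copies of $Y$, independent of $(\xi,X)$. Write $\overline Y$ for their average and $Z$ for the vector of their Gaussian coordinates. Put
\begin{equation}\label{eq:tau}
Z_j=\sqrt k\,(Y^{(j)}-\overline Y),\quad
\tau_j(x)=\frac\varepsilon k\,e^{Z_j(x)-(k-1)C(x,x)/2},\quad\tau=\sum_{j=1}^k\tau_j,\quad u=(\tau-1)_+ .
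\end{equation}

\begin{lemma}\label{lem:split}
With $u$ as in (\ref{eq:tau}),
\[
\FI(t)\ge(1-k^{-1})\varepsilon^2e^{-2k\sigma^2}W_2(\Delta)-(6\delta_1+2\delta_2)K_0W^*(t).
\]
\end{lemma}
\pf Independently for each $x\in X^+$, give $x$ the label $j\in\{1,\dots,k\}$ with probability $\tau_j(x)/\{1+u(x)\}$, and the label $0$ otherwise. This is possible because $\tau\le1+u$. Let $X_j$ consist of the points with label $j$. Given $\Gs$, the labels are independent of $\xi$. Hence
\begin{equation}\label{eq:dpi}
\Ex\{\Ex[R^+(t)\mid\Gs]^2\}\ge\Ex\{\Ex[R^+(t)\mid X_1,\dots,X_k]^2\}.
\end{equation}

Given $(\xi,Z)$, the processes $X_0,\dots,X_k$ are independent and Poisson. Let $M_0,\dots,M_k$ be their compensated measures, so that $M^+=\sum_jM_j$. For $j\ge1$, the intensity of $X_j$ is
\[
\tau_j\Lambda\mu=\exp\{Y+Z_j-kC(x,x)/2\}\,\varepsilon\mu/k .
\]
The cross-covariance of $Z_i$ and $Z_j$ is $(k1_{i=j}-1)C$. So the fields $Y+Z_j$ are independent, each with covariance $kC$. It follows that the pairs $(Y+Z_j,X_j)$, $1\le j\le k$, are independent, and each $X_j$ is an LGCP with parameters $(\varepsilon\mu/k,kC)$.

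Expand $R^+(t)$ in terms of the $M_j$. The terms containing $M_0$ are centered given $(\xi,Z,X_1,\dots,X_k)$. Write $\Delta=\sum_ld_l\,b_l\otimes b_l$ with orthonormal $b_l$, and put $U_j(b)=\Ex[\int b\,dM_j\mid X_j]$. By independence,
\[
\Ex[R^+(t)\mid X_1,\dots,X_k]=\sum_{j=1}^kS_j+\sum_{1\le i<j\le k}\ \sum_ld_lU_i(b_l)U_j(b_l),
\]
where $S_j$ is a centered function of $X_j$. The summands indexed by $j$ and by $(i,j)$ are mutually orthogonal. Each summand indexed by $(i,j)$ has second moment $\Tr(\Delta\mathcal{J}\Delta\mathcal{J})$, where the operator $\mathcal{J}$ is defined by $\ip{b}{\mathcal{J}b}=\Ex U_1(b)^2$.

The kernel $kC$ acts on $L^2(\varepsilon\mu/k)$ as the operator $\varepsilon C$. So Lemma \ref{lem:first}, applied to $X_1$, gives
\[
\mathcal{J}\succeq(\varepsilon/k)(e^{k\sigma^2}\Id+\varepsilon C)^{-1}\succeq(\varepsilon/k)e^{-k\sigma^2}\Gamma^{-1}.
\]
By (F4), the right side of (\ref{eq:dpi}) is at least $\binom k2(\varepsilon/k)^2e^{-2k\sigma^2}\cdot2W_2(\Delta)$. Lemma \ref{lem:extra} completes the proof. \epf

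\subsection{The lower bound}

Write $t=t'+t''$, where $t'=(h-v,0)$ and $t''=(v,\Delta)$. Then $W^*(t')=W_1(h-v)$ and $W^*(t'')=W_2(\Delta)$. By Lemma \ref{lem:first} and (\ref{eq:upper}),
\[
K_0^{-1}W_1(h-v)\le\FI(t')\le2\FI(t)+2\FI(t'')\le2\FI(t)+2K_0W_2(\Delta).
\]
Therefore
\begin{equation}\label{eq:joint}
W^*(t)\le3K_0^2\{\FI(t)+W_2(\Delta)\}.
\end{equation}

Take $k=2$ in Lemma \ref{lem:split}. Both $u$ and $u^2$ are at most $4\tau^3/27$, and $\Ex\tau(x)^3\le\varepsilon^3e^{3\sigma^2}$ by convexity. So $6\delta_1+2\delta_2\le2\varepsilon^3K_0^3$, and
\[
\FI(t)\ge\alpha W_2(\Delta)-2\varepsilon^3K_0^4W^*(t),\qquad\alpha=\tfrac12\varepsilon^2K_0^{-4}\le1 .
\]
The gain is of order $\varepsilon^2$ and the cost of order $\varepsilon^3$. Add $\alpha\FI(t)$ to both sides and use (\ref{eq:joint}) to get
\[
2\FI(t)\ge\varepsilon^2(K_0^{-6}/6-2\varepsilon K_0^4)W^*(t).
\]
The choice $\varepsilon=K_0^{-10}/24$ yields, for every $\sigma$,
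\begin{equation}\label{eq:large}
\FI(t)\ge24^{-3}K_0^{-26}W^*(t).
\end{equation}

It remains to improve the constant for small $\sigma$. Let $\sigma\le1/2$, and take $\varepsilon=1$ and $k=\lceil1/\sigma\rceil$. Then $\Ex\tau(x)=1$. With $c=C(x,x)$, the inequality $e^r\le1+r+r^2$ for $|r|\le1$ gives
\[
\var\tau(x)=k^{-1}e^{(k-1)c}+(1-k^{-1})e^{-c}-1\le(k-1)c^2\le\sigma^3 .
\]
So $\delta_1\le\sigma^{3/2}$ and $\delta_2\le\sigma^3$. Lemma \ref{lem:split}, applied to $t''$, gives $\FI(t'')\ge\{1-O(\sigma)\}W^*(t'')$ with an absolute implied constant. Lemma \ref{lem:first} gives the same bound for $t'$.

The quadratic form $K_0W^*-\FI$ is nonnegative. Its value at $t$ is thus at most twice the sum of its values at $t'$ and $t''$. Since $K_0=1+O(\sigma)$, this sum is $O(\sigma)W^*(t)$. Hence $\FI(t)\ge\{1-O(\sigma)\}W^*(t)$. Using this bound for $\sigma$ below a small absolute constant, and (\ref{eq:large}) otherwise, proves the theorem. \epf

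\section{Proof of Theorems \ref{thm:eff} and \ref{thm:onestep}}

\subsection{Moments of pair statistics}

In this section $C$ has arbitrary rank. For $(f,A)\in\Hs$, put $N(f,A)=\ip{f}{\Gamma f}+\frac12\Tr(A\Gamma A\Gamma)$. Then $N(t^\flat)=W(t)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\{\tfrac12\ip{A}{\Delta}\}^2\le N(0,A)\,W_2(\Delta).
\end{equation}

\begin{lemma}\label{lem:var}
Let $T=T(f,A)$. Then $\cov\{T,S(t)\}=[(f,A),t]$ for all $t\in\Hs$, and
\[
\Tr(AGA)+\tfrac12e^{-\sigma^2}\|A\|^2\ \le\ \var T\ \le\ (1+\zeta)^5(1+\sqrt{11\zeta})^2N(f,A).
\]
\end{lemma}
\pf Substituting $X=M+\Lambda\mu$ in (\ref{eq:T}) gives $T=T_0+J_1(f+\eta)+\frac12J_2(A/g)$, where
\begin{align*}
\eta(x)&=\int A(x,y)\Big\{\frac{\Lambda(y)}{g(x,y)}-1\Big\}\mu(dy),\\
T_0&=\ip{f}{\Lambda-1}+\frac12\iint A(x,y)\Big\{\frac{\Lambda(x)\Lambda(y)}{g(x,y)}-\Lambda(x)-\Lambda(y)+1\Big\}\mu(dx)\mu(dy).
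\end{align*}
By (F1), after weighting by $\Lambda(x)$, the variable $\eta(x)$ is distributed as $\int A(x,y)\{\Lambda(y)-1\}\mu(dy)$. This has mean zero and variance $(AGA)(x,x)$. So (\ref{eq:iso}) gives $\Ex[TS(t)]=\Ex[TR(t)]=\ip{f}{h}+\frac12\ip{A}{\Delta}$, and
\begin{equation}\label{eq:varT}
\var T=\Ex T_0^2+\|f\|^2+\Tr(AGA)+\tfrac12\ip{1/g}{A^2}.
\end{equation}
This proves the first assertion and the lower bound.

Since $\Lambda(x)\Lambda(y)/g(x,y)=\mathcal{E}(e(x)+e(y))$, fact (F2) shows that
\[
T_0=\ip{f}{\Lambda-1}+\sum_{n\ge2}Q_n,\qquad Q_n=\frac12\sum_{\substack{i+j=n\\ i,j\ge1}}\frac{\He_n(A_{ij})}{i!\,j!},
\]
where $A_{ij}=\iint A(x,y)\,e(x)^{\otimes i}\otimes e(y)^{\otimes j}\mu(dx)\mu(dy)$. We have $|A_{ij}|^2=\Tr(AC^{\circ i}AC^{\circ j})$, where $C^{\circ i}$ is the $i$th pointwise power. Using the Cauchy--Schwarz inequality and $\sum_{i+j=n}n!/(i!j!)\le2^n$, we obtain
\begin{equation}\label{eq:Qn}
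\Ex Q_n^2\le\frac14\sum_{\substack{i+j=n\\ i,j\ge1}}\frac{2^{i}2^{j}}{i!\,j!}\Tr(AC^{\circ i}AC^{\circ j}).
\end{equation}
Hence
\[
\sum_{n\ge3}\Ex Q_n^2\le\Tr(ACAE)+\tfrac14\Tr(AEAE),\qquad E=g^2-1-2C=2(G-C)+G\circ G .
\]

We now bound $E$. By (\ref{eq:gamma}),
\begin{equation}\label{eq:dom}
G\preceq\gamma\Gamma,\qquad\tfrac12\,C\circ C\preceq G-C\preceq(\gamma-1)\Gamma .
\end{equation}
Apply (F4) to the first relation, once with $P=C$ and once with $P=G$:
\begin{align*}
C\circ G&\preceq\gamma(\sigma^2\Id+C\circ C)\preceq\gamma\{\sigma^2+2(\gamma-1)\}\Gamma,\\
G\circ G&\preceq\gamma\{(e^{\sigma^2}-1)\Id+C\circ G\}\preceq2\gamma^2\zeta\,\Gamma .
\end{align*}
The last step uses $\sigma^2\le e^{\sigma^2}-1$ and $(e^{\sigma^2}-1)+(\gamma-1)\le\zeta$. Thus $E\preceq4\beta\Gamma$ with $\beta=\zeta(1+\zeta)^2$, and
\[
\sum_{n\ge3}\Ex Q_n^2\le8\beta(1+\beta)N(0,A)\le8\zeta(1+\zeta)^5N(0,A).
\]

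Write $T_0=P+P'$ with $P=\ip{f}{Y}+Q_2$. Since $\Ex\ip{f}{\Lambda-1-Y}^2=\ip{f}{(G-C)f}\le\zeta N(f,0)$, we get $\Ex P'^2\le9\zeta(1+\zeta)^5N(f,A)$. Also $\Tr\{A(G-C)A\}\le2\zeta N(0,A)$. Finally, $\Ex P^2=\ip{f}{Cf}+\frac12\Tr(ACAC)$ and $1/g\le e^{\sigma^2}\le1+\zeta$, so
\[
\Ex P^2+\|f\|^2+\Tr(ACA)+\tfrac12\ip{1/g}{A^2}\le(1+\zeta)N(f,A).
\]
By (\ref{eq:varT}) and Minkowski's inequality,
\[
(\var T)^{1/2}\le\big[(1+\zeta)^{1/2}+\{11\zeta(1+\zeta)^5\}^{1/2}\big]N(f,A)^{1/2},
\]
which implies the upper bound. \epf

\subsection{Proof of Theorem \ref{thm:eff}}\label{app:eff}

We first show (i). Let $A=\Gamma^{-1}\Delta\Gamma^{-1}$, and define $q$ as in Appendix \ref{app:fisher}; the bound (\ref{eq:q}) holds at any rank. For $a\in L^2(\mu)$,
\[
\ip{a}{v_\Delta}=\ip{a}{q}+\tfrac12A_{11}\cdot\int a\,e^{\otimes2}d\mu .
\]
The last integral has squared norm $\ip{a}{(C\circ C)a}$. By (\ref{eq:q}) and (\ref{eq:dom}),
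\begin{align*}
|\ip{a}{v_\Delta}|&\le\ip{a}{\Gamma a}^{1/2}\Big[\sigma\{\Tr(ACA)\}^{1/2}+(\gamma-1)^{1/2}\{\tfrac12\Tr(ACAC)\}^{1/2}\Big]\\
&\le\{\zeta\,\ip{a}{\Gamma a}\,W_2(\Delta)\}^{1/2}.
\end{align*}
So $W_1(v_\Delta)\le\zeta W(t)$. With $z=\sqrt\zeta$, it follows that $W^*(t)\le(1+z)^2W(t)$. Since $K_0\le(1+z)^2$, Theorem \ref{thm:fisher} gives $\FI(t)\le(1+z)^4W(t)$.

On the other hand, $[t^\flat,t]=W(t)$, and Lemma \ref{lem:var} gives $\var T(t^\flat)\le(1+z)^{10}(1+4z)^2W(t)$. By the arithmetic-geometric mean inequality, $(1+z)^{14}(1+4z)^2\le(1+2z)^{16}$. This proves (i) and the lower bound in (ii).

Next, we show the upper bound in (ii). Fix $a\ne0$ and an orthonormal sequence $b_n$ in $L^2(\mu)$. Put $A_n=a\otimes b_n+b_n\otimes a$ and $T_n=T(0,A_n)$. The operators $C$ and $G$ are compact, and $b_n\to0$ weakly. Hence
\[
N(0,A_n)=\ip{a}{\Gamma a}\ip{b_n}{\Gamma b_n}+\ip{a}{\Gamma b_n}^2\to\ip{a}{\Gamma a}.
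\]
Similarly, $\Tr(A_nGA_n)\to\ip{a}{Ga}$ and $\|A_n\|^2\to2\|a\|^2$. By Lemma \ref{lem:var},
\[
\liminf_n\var T_n\ge e^{-\sigma^2}\ip{a}{(\Id+G)a}.
\]

The map $T:\Hs\to L^2(\mathbb{P})$ is bounded and linear. By the Riesz representation theorem, there is $t_n=(h_n,\Delta_n)\in\Hs$ such that
\[
[(f,A),t_n]=\cov\{T(f,A),T_n\}\quad\text{for all }(f,A)\in\Hs .
\]
In other words, $T_n$ is the best pair statistic for $t_n$, and $\FP(t_n)=\var T_n=\frac12\ip{A_n}{\Delta_n}$. By Theorem \ref{thm:fisher} and (\ref{eq:dual}),
\[
\FI(t_n)\ge e^{-K(\sigma+\sigma^2)}W_2(\Delta_n)\ge e^{-K(\sigma+\sigma^2)}\frac{(\var T_n)^2}{N(0,A_n)} .
\]
Therefore
\[
\eff\le e^{K(\sigma+\sigma^2)}\limsup_n\frac{N(0,A_n)}{\var T_n}\le e^{(K+1)(\sigma+\sigma^2)}\frac{\ip{a}{\Gamma a}}{\ip{a}{(\Id+G)a}} .
\]
Taking the infimum over $a$ and renaming $K$ completes the proof. \epf

\subsection{Proof of Theorem \ref{thm:onestep}}\label{app:onestep}

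We use Le Cam's discretization argument \citep[Section 5.7]{vdv98} and omit the subscript $n$. Let $\theta$ be deterministic with $\epsilon=|\theta-\theta_0|=O(|D|^{-1/2})$. A subscript $0$ refers to $\theta_0$, under which all moments are taken. The norms of the spaces $L^2(\mu_\theta)$ are uniformly equivalent to the Lebesgue norm.

By Assumption \ref{ass}(i) and Young's inequality, the operators $\Gamma_\theta$ and $\Gamma_\theta^{-1}$ are bounded and Lipschitz in $\theta$, uniformly in $n$. Fix $j$, and let $(f_\theta,A_\theta)$ be $t_j^\flat$ at $\theta$. The kernel $A_\theta$ is obtained by applying $\Gamma_\theta^{-1}$ to each variable of $\partial C_\theta/\partial\theta_j$. Hence $(f_\theta,A_\theta)$ has norm $O(|D|^{1/2})$ and differs from $(f_0,A_0)$ by $O(\epsilon|D|^{1/2})$. Moreover $\|A_\theta\|_{\rm op}=O(1)$ and $B(\theta)-B(\theta_0)=O(\epsilon|D|)$.

Comparing coefficients in (\ref{eq:T}), we see that $\Psi_j(\theta)-\Ex\Psi_j(\theta)$ is the statistic $T(f',A')$ formed at $\theta_0$, where
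\[
A'=A_\theta\circ(g_0/g_\theta),\qquad
f'(x)=f_\theta(x)+\int A_\theta(x,y)\Big\{\frac{g_0(x,y)}{g_\theta(x,y)}\lambda_0(y)-\lambda_\theta(y)\Big\}dy .
\]
We have $|g_0/g_\theta-1|=O(\epsilon\chi)$ and $\|\lambda_0-\lambda_\theta\|=O(\epsilon|D|^{1/2})$. Bound the contribution of the first by the Cauchy--Schwarz inequality in $y$, and that of the second by $\|A_\theta\|_{\rm op}$. This shows that $(f',A')-(f_0,A_0)$ has norm $O(\epsilon|D|^{1/2})=O(1)$. By Proposition \ref{prop:good}(ii), $\zeta$ is bounded in $n$. So Lemma \ref{lem:var} gives $\var\{\Psi_j(\theta)-\Psi_j(\theta_0)\}=O(1)$ and $\var\Psi_j(\theta_0)=O(|D|)$.

Let $r=\lambda_0/\lambda_\theta$. By Campbell's formula, with inner products taken at $\theta$,
\[
\Ex\Psi_j(\theta)=\ip{f_\theta}{r-1}+\tfrac12\ip{A_\theta}{(r\otimes r)\circ(g_0/g_\theta-1)}+\tfrac12\ip{r-1}{A_\theta(r-1)} .
\]
The last term is $O(\epsilon^2|D|)$. In the first two, expand around $\theta$, with remainders $O(\epsilon^2)$ and $O(\epsilon^2\chi)$, respectively. This gives $\Ex\Psi(\theta)=B(\theta)(\theta_0-\theta)+O(\epsilon^2|D|)$. Therefore
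\[
\Psi(\theta)=\Psi(\theta_0)-B(\theta)(\theta-\theta_0)+O_p(1).
\]
With probability arbitrarily close to one, $\widetilde\theta$ lies in a set of boundedly many grid points of this kind. So the expansion holds at $\theta=\widetilde\theta$. Substituting it in (\ref{eq:est}) and using Assumption \ref{ass}(ii) proves the first assertion.

Finally, let $u\in\mathbb{R}^p$ and $t=\sum_ju_jt_j$. Then $u^\top\Sigma^{-1}u$ is the supremum over $w$ of $\cov\{w^\top\Psi,S(t)\}^2/\var(w^\top\Psi)$. This is at most $\FI(t)$. Taking $w=u$ and applying Theorem \ref{thm:eff}(i) shows that it is at least $(1+2\sqrt\zeta)^{-16}\FI(t)$. Inverting the matrices completes the proof. \epf

\section{Proof of Propositions \ref{prop:good} and \ref{prop:bad}}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:good}}

For (i), normalize spectral densities to integrate to the variance, so that $\int\varphi\le\sigma^2$. For any $\omega'$, at least one of $|\omega'|$ and $|\omega-\omega'|$ is at least $|\omega|/2$. Hence
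\[
(\varphi*\varphi)(\omega)\le2\sigma^2\varphi(\omega/2)\le2L\sigma^2\varphi(\omega).
\]
Let $C_\varphi$ be the covariance with spectral density matrix $\varphi\,\Id_m$. Then $C_\varphi\preceq C\preceq\ell C_\varphi$, and (F4) gives
\begin{equation}\label{eq:square}
C\circ C\preceq\ell^2C_\varphi\circ C_\varphi\preceq\kappa C,\qquad\kappa=2L\ell^2\sigma^2 .
\end{equation}
By induction, $C^{\circ n}\preceq\kappa^{n-1}C$. So $G\preceq e^\kappa C$ and $\gamma\le e^\kappa$.

For (ii), (F4) gives $C^{\circ n}\preceq\sigma^{2n-2}\|C\|_{\rm op}\Id$. Thus $G\preceq e^{\sigma^2}\|C\|_{\rm op}\Id$, which bounds $\gamma$. Now take $(f,A)=(h,g\circ\Delta)$. Then
\[
[(f,A),t]=\Ex R(t)^2=\|f\|^2+\tfrac12\ip{1/g}{A^2}.
\]
By (\ref{eq:Qn}) and the bound on $C^{\circ n}$, the other two terms of (\ref{eq:varT}) are $O(\|C\|_{\rm op})\,\Ex R(t)^2$, uniformly in $t$. Hence $\FP(t)\ge\{1-O(\|C\|_{\rm op})\}\Ex R(t)^2$, and (\ref{eq:jensen}) finishes the proof. \epf

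\subsection{Proof of Proposition \ref{prop:bad}}

For (i), suppose that $\gamma\le\gamma_0$ along a sequence $\lambda\to\infty$. Apply the second relation in (\ref{eq:dom}) to a fixed function $a$, divide by $\lambda^2$, and pass to the limit. This gives
\[
\iint a(s)a(s')C(s,s')^2\,ds\,ds'\le2\gamma_0\iint a(s)a(s')C(s,s')\,ds\,ds'.
\]
Let $a$ be the $n$th derivative, in the first coordinate, of a mollifier shrinking to an interior point of $D$. The ratio of the two double integrals tends to $\sigma^22^n$. This is a contradiction for large $n$. So $\gamma\to\infty$, and $\eff\to0$ by Theorem \ref{thm:eff}(ii).

For (ii), the constants $c_1,c_2,\dots$ may depend on $D$ and $\rho$, but not on $m$. We have $\sigma^2=2\rho(0)$ and $t=(0,\Delta)$, where $\Delta((s,i),(s',j))=(a_i+a_j)\rho(s-s')$. Regard $a$ as the function $(s,i)\mapsto a_i$. Since $\sum_ia_i=0$,
\[
\ip{1}{\Gamma1}=O(m),\quad\ip{a}{\Gamma a}=O(m^2),\quad\ip{1}{\Gamma a}=0,\quad\ip{1}{\Delta a}=m^2\iint_{D^2}\rho(s-s')\,ds\,ds'.
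\]
Taking $A=1\otimes a+a\otimes1$ in (\ref{eq:dual}) gives $W_2(\Delta)\ge c_1m$ with $c_1>0$. Theorem \ref{thm:fisher} proves the first claim.

For the second claim, let $T=T(f,A)$ be any pair statistic. Define kernels on $D^2$ by
\[
A_\pm(s,s')=\sum_{i,j:\,a_i=a_j=\pm1}A((s,i),(s',j)),
\]
and regard them and $\rho$ as operators on $L^2(D)$. Then $[(f,A),t]=\Tr(A_+\rho)-\Tr(A_-\rho)$. By symmetry, it is enough to bound $\Tr(A_+\rho)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:var} give
\begin{equation}\label{eq:noise}
\|A_+\|^2\le m^2\|A\|^2\le c_2m^2\var T .
\end{equation}

Now let $e$ and $\xi$ refer to the expansion $Z_0=e\cdot\xi$. The reproducing kernel Hilbert space of $\rho$ on $\mathbb{R}^d$ is a Sobolev space, so it contains a function equal to one on $D$. Hence there is $w\in\ell^2$ with $w\cdot e(s)=1$ for $s\in D$. Put $E_z(s,i)=\exp\{a_i\,z\cdot e(s)\}$. By (F1),
\[
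\psi(z)=\Ex[T\mathcal{E}(z)]=\ip{f}{E_z-1}+\tfrac12\ip{E_z-1}{A(E_z-1)}.
\]
Replacing $z$ by $z+rw$ multiplies $E_z(s,i)$ by $\exp(a_ir)$. Therefore $\psi(z+rw)=\sum_{k=-2}^2\exp(kr)\psi_k(z)$, where
\[
\psi_2(z)=\frac12\iint A_+(s,s')\exp\{z\cdot e(s)+z\cdot e(s')\}\,ds\,ds'.
\]
Differentiate $n$ times in $z$ and $l$ times in $r$ at the origin. By (F2),
\[
\Big|\sum_{k=-2}^2k^l\,\nabla^n\psi_k(0)\Big|^2\le|w|^{2l}(n+l)!\var T .
\]
Taking $l=0,\dots,4$ and inverting a Vandermonde matrix, we get $|\nabla\psi_2(0)|^2+|\nabla^2\psi_2(0)|^2\le c_3\var T$. With $b(s)=\int A_+(s,s')ds'$,
\[
\nabla\psi_2(0)=\int be\,ds,\qquad
\nabla^2\psi_2(0)=\iint A_+(s,s')\,e(s)\otimes e(s')\,ds\,ds'+\int b\,e^{\otimes2}ds .
\]
By (\ref{eq:square}) applied to $\rho$, we have $|\int be^{\otimes2}ds|^2\le c_4|\int be\,ds|^2$. Hence the double integral has squared norm
\begin{equation}\label{eq:signal}
\Tr(A_+\rho A_+\rho)\le c_5\var T .
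\end{equation}

Let $\rho_k$ be the eigenvalues of $\rho$, and let $\alpha_k$ be the diagonal entries of $A_+$ in the corresponding eigenbasis. By (\ref{eq:noise}) and (\ref{eq:signal}), $\sum_k\alpha_k^2(\rho_k^2+m^{-2})\le c_6\var T$. Since $\Tr(A_+\rho)=\sum_k\alpha_k\rho_k$, the Cauchy--Schwarz inequality yields
\[
\frac{\FP(t)}{m}\le c_7\sum_k\frac{m\rho_k^2}{1+m^2\rho_k^2}.
\]
Each summand tends to zero as $m\to\infty$ and is at most $\rho_k/2$. As $\sum_k\rho_k=\rho(0)|D|<\infty$, dominated convergence completes the proof. \epf

\end{document}
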